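\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Attractive-repulsive weights in multi-swarm CBO]{Multi-Swarm
Consensus-Based Optimization with Attractive-Repulsive Weights: Limit Cycles,
Chaos and Approximate Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the multi-swarm method of Klamroth, Stiglmayr and Totzeck, the
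scalarization weights of $K$ swarms repel each other at short range and attract
each other at medium range. Its convergence theorem retains only the forces
between direct neighbors. We show that this truncation cannot be removed, even
for two strongly convex objectives in one variable. Fix any smooth force that
changes from repulsion to attraction at a simple zero, and let the swarms solve
their subproblems exactly. For all $K\ge4$ with at most one exception, suitable
objectives make the full weight dynamics approximate any given Li\'enard-type
equation of order $K-2$ on an attracting invariant manifold. Unless their
number is the exceptional one, four swarms can have arbitrarily many stable
limit cycles and five can have a horseshoe. With more swarms, the amplitudes of
fast oscillations of the weights follow any given inward-pointing vector field
on a ball, up to a small $C^1$ error and a change of time scale. Near the limit
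cycles, mean-field swarms that initially cover the efficient set never reach
consensus. This holds for every positive noise strength, every ratio of time
scales and all large finite $\alpha$. In all examples the oscillations are
small and take place within two clusters of swarms.
\end{abstract}

\maketitle

\section{Introduction}

A problem with several conflicting criteria is solved by a whole set of
trade-offs, and a numerical method should cover this set evenly; see
\cite{Ehr,Mie} for background. We work with one of the simplest instances,
\begin{equation}\tag{MOP}
  \min_{x\in\rr} f(x)=(f_1(x),f_2(x)).
\end{equation}
We call the problem \emph{regular} if $f_1,f_2$ are smooth and positive, have
different minimizers, and satisfy $0<\inf f_i''\le\sup f_i''<\infty$. The
\emph{efficient set} is then the interval between the two minimizers. For
$\lambda\in(0,1)$ the \emph{weighted sum} $f_\lambda=\lambda
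f_1+(1-\lambda)f_2$ has a unique minimizer $\bar x(\lambda)$. The smooth curve
$F(\lambda)=f(\bar x(\lambda))$ runs through the strictly convex \emph{Pareto
front}, with $F_1'<0<F_2'$.

Evenly spaced weights need not give evenly spaced points $F(\lambda)$
\cite{DD}. Klamroth, Stiglmayr and Totzeck \cite{KST} therefore assign one
swarm of Consensus-based Optimization (CBO) \cite{PTTM,CJLZ} to each of $K$
weights and let the weights interact. The mean-field form of their multi-swarm
method (MSCBO) that is analyzed in \cite[Section~2.3]{KST} reads
\begin{subequations}\label{eq:MF}
\begin{align}
 \dd X^k_t&=-(X^k_t-v^k_t)\dd t+\sigma(X^k_t-v^k_t)\dd B^k_t,\qquad
 v^k_t=\frac{\EE\big[X^k_t\,\e^{-\alpha f_{\lambda_k}(X^k_t)}\big]}
            {\EE\big[\e^{-\alpha f_{\lambda_k}(X^k_t)}\big]},\label{eq:SDE}\\
 \tau\dot\lambda_k&=-\sum_{\ell=1}^K
 u\big(|f(v^k_t)-f(v^\ell_t)|\big)(\lambda_k-\lambda_\ell),
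 \qquad k=1,\dots,K.
\end{align}
\end{subequations}
Each $X_0^k$ has law $\rho_0$. The force comes from a smoothed Morse potential,
\begin{equation}\label{eq:morse}
 u(d)=\frac{A_f}{a_f}\e^{-d^2/a_f}-\frac{R_f}{r_f}\e^{-d^2/r_f},
 \qquad 0<r_f<a_f,\quad \frac{R_f}{r_f}>\frac{A_f}{a_f}>0 .
\end{equation}
It is repulsive below its root $d_*$ and attractive above it. For
$\alpha=\infty$ one puts $v^k_t=\bar x(\lambda_k)$. After rescaling time this
leaves the \emph{weight dynamics}
\begin{equation}\tag{W}\label{eq:W}
 \dot\lambda_k=W_k(\lambda):=-\sum_{\ell=1}^K
 u\big(|F(\lambda_k)-F(\lambda_\ell)|\big)(\lambda_k-\lambda_\ell).
\end{equation}
The sum of the weights is conserved. We write
$\Delta_K=\{0<\lambda_1<\dots<\lambda_K<1\}$ and call the level sets of
$\sum_k\lambda_k$ in $\Delta_K$ \emph{leaves}.

Theorem~5 of \cite{KST} asserts for $\alpha=\infty$ that each swarm
concentrates at a point, and that the images of these points are at least $d_*$
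apart. A subsequent remark anticipates a similar result for finite $\alpha$.
The theorem needs a matrix symmetry condition, (A10). It also needs a clause in
(A6) that discards all forces except those between direct neighbors, on the
grounds that long-range interactions are negligible.

The goal of this paper is to find out how far that theorem can be extended.
One might expect at least convergence to an equilibrium to survive without the
truncation. Indeed, \eqref{eq:W} would be a gradient flow if distances on the
front were proportional to distances between weights. Related work points the
same way or leaves the question open. Borghi, Herty and Pareschi \cite{BHP}
find a gradient flow structure for a different weight update on a linear front,
and Borghi \cite{Bor} compares several updates numerically. The recent
two-time-scale method of Athanasiades and Duncan \cite{AD} has a tracking
estimate but no convergence result for the weights. We know of no earlier
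example of periodic or chaotic behavior in \eqref{eq:W}.

In Section~\ref{sec:neighbors} we show that (A10) is inessential. The truncated
dynamics converges for every regular problem, provided the weights stay in a
compact subset of $\Delta_K$. In Section~\ref{sec:full} we show that the
truncation is essential for every smooth attractive-repulsive force with a
simple zero, however short its range. For all $K\ge4$ with at most one
exception, \eqref{eq:W} approximately realizes every Li\'enard-type equation of
order $K-2$ (Theorem~\ref{thm:lienard}). This yields stable limit cycles and
horseshoes. With enough swarms it approximately realizes every inward-pointing
vector field on a ball, up to additional fast rotations
(Theorem~\ref{thm:universal}). The objectives are chosen depending on the force
and on the target dynamics. In Section~\ref{sec:finite} we return to
\eqref{eq:MF} with large finite $\alpha$. Near the limit cycles the variance of
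every swarm stays bounded away from zero, provided the support of $\rho_0$
contains the efficient set (Theorem~\ref{thm:finite}).

The idea of measuring the complexity of a class of equations by the vector
fields it realizes goes back to Smale \cite{Sma}. We use it in the approximate
form of Pol\'a\v cik \cite{Pol} and Vakulenko \cite{Vak}. Chaos in diffusively
coupled networks was obtained from degenerate equilibria in \cite{NPQT}, by
designing the network. Here the force and the network are given, and only the
two convex objectives can be chosen.

\section{MSCBO with interactions between direct neighbors}\label{sec:neighbors}

\subsection{Assumptions on the force}
Throughout the paper we assume
\begin{equation}\tag{U}\label{ass:U}
 u(d)=\tilde u(d^2)\text{ with $\tilde u$ smooth},\qquad u(0)<0,\qquad
 u(d_*)=0<u'(d_*)\text{ for some }d_*>0 .
\end{equation}
We regard $u$ as an even function on $\rr$. For a given number of swarms we
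will also need the nondegeneracy condition
\begin{equation}\tag{N$_K$}\label{ass:N}
 (K-2)\,|u(0)|\,u''(d_*)\ne(K-4)\,u'(d_*)^2 .
\end{equation}

\begin{remark}
Both sides of \eqref{ass:N} are affine in $K$ and they differ at $K=2$. So
\eqref{ass:N} fails for at most one $K$. It holds for all $K\ge4$ if
$u''(d_*)<0$. Every force \eqref{eq:morse} satisfies \eqref{ass:U}, and for it
$u''(d_*)$ has the sign of $1-2d_*^2(1/r_f+1/a_f)$. Since
$d_*^2(1/r_f-1/a_f)=\ln\frac{R_fa_f}{A_fr_f}$, there is no exceptional $K\ge4$
when $R_f/r_f\ge\sqrt{\e}\,A_f/a_f$.
\end{remark}

\subsection{Convergence of the truncated dynamics}
Keeping only direct neighbors in \eqref{eq:W} gives
\begin{equation}\label{eq:NN}
 \dot\lambda_k=J_k-J_{k-1},\qquad
 J_k=u\big(|F(\lambda_{k+1})-F(\lambda_k)|\big)(\lambda_{k+1}-\lambda_k),
 \qquad J_0=J_K=0 .
\end{equation}

\begin{proposition}\label{prop:NN}
Let the problem be regular, and let $u<0$ on $[0,d_*)$ and $u>0$ on
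$(d_*,\infty)$. Every solution of \eqref{eq:NN} that stays in a compact subset
of $\Delta_K$ converges. In the limit, consecutive points $F(\lambda_k)$ have
distance $d_*$.
\end{proposition}

\begin{proof}
Extend $F$ from a compact interval containing the weights to $\rr$, keeping
$F_1'<0<F_2'$ and making it affine near $\pm\infty$. Let $T(a)$ be the unique
$b>a$ with $|F(b)-F(a)|=d_*$. Then $T$ is an increasing diffeomorphism of $\rr$
without fixed points. Take a smooth, compactly supported $\psi\ge0$ with
integral $1$ that is positive on $[0,T(0)]$. A primitive $\varphi$ of
$\sum_{j\in\mathbb Z}(\psi\circ T^j)(T^j)'$ satisfies $\varphi'>0$ and
$\varphi\circ T=\varphi+1$. Hence
$e_k=\varphi(\lambda_{k+1})-\varphi(\lambda_k)-1$ has the sign of $J_k$.
Summation by parts gives, for almost all $t$,
\[
 \frac{\mathrm d}{\mathrm dt}\sum_{k=1}^{K-1}|e_k|
 =-\sum_{k=1}^K\varphi'(\lambda_k)(J_k-J_{k-1})(\sgn J_k-\sgn J_{k-1})
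 \le-\varphi'(\lambda_1)|J_1| .
\]
Thus $J_1$ is integrable in time. It is also Lipschitz, so $J_1\to0$. Along any
solution in the $\omega$-limit set, $\lambda_1$ and $\lambda_2=T(\lambda_1)$
are therefore constant. This forces $J_2=0$, and so on. Every limit point thus
has the form $(a,Ta,\dots,T^{K-1}a)$, and the conserved sum determines $a$.
\end{proof}

Under the same sign condition, the full system \eqref{eq:W} with $K\ge3$ has no
equilibrium in $\Delta_K$ with all distances at least $d_*$, because
$\dot\lambda_1>0$ at such a point. So for \eqref{eq:W} the best one can hope
for is convergence. We now show that this fails too.

\section{MSCBO with all pairwise interactions}\label{sec:full}

The strategy is as follows. We place a pair of swarms at one point of an almost
straight front, and $n=K-2$ swarms at distance $d_*$ from it. We choose the
objectives so that this configuration lies in an attracting $n$-dimensional
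family of equilibria. Splitting the larger cluster slightly creates a slow flow
along this family, and we can prescribe the coefficients of that flow.

The construction uses only the values of $u$ near $0$ and near $d_*$. In
particular, $u$ may vanish beyond $1.01\,d_*$. Rescaling time, we assume
$u(0)=-1$ in this section, and we write $u_1=u'(d_*)$ and $u_2=u''(d_*)$.

\subsection{Construction of the objective functions}
Call a vector field $G$ on $\rr^K$ \emph{attainable} if the following holds for
all $M,r\in\mathbb N$ and $\eps>0$. There are a regular problem and a
substitution $\lambda=\lambda^0+by$, $b>0$, that maps $[-M,M]^K$ into
$\Delta_K$ and turns \eqref{eq:W} into a field $\eps$-close to $G$ in
$C^r([-M,M]^K)$. Limits in $C^\infty_{\rm loc}$ of attainable fields are
attainable.

\begin{lemma}\label{lem:local}
Let $P_1<\dots<P_K$ and $S_1<\dots<S_K$ satisfy
\begin{equation}\label{eq:equil}
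 \sum_\ell u(S_k-S_\ell)(P_k-P_\ell)=0,\qquad k=1,\dots,K.
\end{equation}
Let $h_1,\dots,h_K\colon\rr\to\rr$ be smooth with $h_k'>0$. Then the following
system is attainable:
\begin{equation}\label{eq:local}
 \dot y_k=-\sum_\ell\Big[u(S_k-S_\ell)(y_k-y_\ell)
 +u'(S_k-S_\ell)(P_k-P_\ell)\big(h_k(y_k)-h_\ell(y_\ell)\big)\Big].
\end{equation}
\end{lemma}

\begin{proof}
For small $\epsilon>0$ there is an increasing diffeomorphism $s$ of $\rr$,
affine near $\pm\infty$, with $s(P_k+\epsilon y)=S_k+\epsilon h_k(y)$ for
$|y|\le M$ and all $k$. Let $V$ be a primitive of the inverse function
$s^{-1}$. For $\eta>0$ and a large constant $C$ put
\[
 f_1(x)=\frac{2\eta V(x)-x}{\sqrt2}+C,\qquad
 f_2(x)=\frac{2\eta V(x)+x}{\sqrt2}+C .
\]
This problem is regular, and
\[
 \bar x\big(\tfrac12+\eta\xi\big)=s(\xi),\qquad
 |f(x)-f(x')|^2=(x-x')^2+4\eta^2\big(V(x)-V(x')\big)^2 .
\]
Substitute $\lambda_k=\frac12+\eta(P_k+\epsilon y_k)$. As $\eta\to0$, the field
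\eqref{eq:W} converges in $C^r$ to
\[
 \dot y_k=-\frac1\epsilon\sum_\ell
 u\big(S_k-S_\ell+\epsilon(h_k(y_k)-h_\ell(y_\ell))\big)
 \big(P_k-P_\ell+\epsilon(y_k-y_\ell)\big).
\]
By \eqref{eq:equil}, this converges in $C^r$ to \eqref{eq:local} as
$\epsilon\to0$.
\end{proof}

From now on $K=n+2$ with $n\ge2$. We label the swarms $-,+,1,\dots,n$. The two
\emph{clusters} are $\{-,+\}$ and $\{1,\dots,n\}$. The vectors
\[
 P^*=(0,0,1/u_1,\dots,1/u_1),\qquad S^*=(0,0,d_*,\dots,d_*)
\]
solve \eqref{eq:equil}.

\begin{lemma}\label{lem:clusters}
There is a smooth map $P\mapsto S(P)$ near $P^*$, with $S(P^*)=S^*$, that
solves \eqref{eq:equil} and has the following properties.
\begin{enumerate}
\item If $P$ is nondecreasing, then \eqref{eq:local} with $S=S(P)$ is
attainable for all smooth $h_k$ with $h_k'>0$.
\item If $o=(0,0,o_1,\dots,o_n)$ and $\sum_\ell o_\ell=0$, then
$S(P^*+\delta o)=S^*+\frac n2\delta o+O(\delta^2)$.
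\end{enumerate}
\end{lemma}

\begin{proof}
The left-hand sides of \eqref{eq:equil} sum to zero. Their derivative in $S$ at
$(P^*,S^*)$ is the Laplacian of the complete bipartite graph between the two
clusters. It is invertible on vectors with sum zero. The implicit function
theorem gives a locally unique $S(P)$ with $\sum S_k=\sum S_k^*$.

For variations $(\delta P,\delta S)$ with sum zero on each cluster, the
linearized equations are $2\,\delta S_\ell=n\,\delta P_\ell$ and
$n\,\delta S_\pm=2\,\delta P_\pm$. This proves (2).

By uniqueness, $S(\cdot)$ commutes with permutations inside the clusters. For
two indices in the same cluster, $S_k-S_\ell$ is therefore $P_k-P_\ell$ times a
smooth function. At $P^*$ this function equals $n/2$ or $2/n$, so it is
positive nearby. Thus $S(P)$ is strictly increasing whenever $P$ is. Now (1)
follows from Lemma~\ref{lem:local} and a limit in $P$.
\end{proof}

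\subsection{Reduction to the slow dynamics}
We say that a smooth vector field $Q$ on $\rr^n$ is \emph{realizable} if the
following holds for every bounded open set $B\subset\rr^n$ and every $\eps>0$.
There are a regular problem, a constant $c>0$, and $C^3$ coordinates
$(\xi,\nu)\in B\times[-1,1]$ on a part of a leaf of $\Delta_{n+2}$, in which
\eqref{eq:W} reads
\begin{equation}\label{eq:real}
 \dot\xi=c\,\big(Q(\xi)+R(\xi,\nu)\big),\qquad \dot\nu=-\mu(\xi,\nu)\,\nu,
 \qquad \|R\|_{C^1}<\eps,\quad \mu>c/\eps .
\end{equation}
Thus $\{\nu=0\}$ is a locally invariant, attracting manifold that carries a
small perturbation of $Q$. Realizability is preserved under diffeomorphisms of
$\rr^n$ and under limits in $C^1_{\rm loc}$.

We use Fenichel's theorem in the following form \cite{Fen,Jon}. Let
$\dot y=\delta G_1(y,\nu,\delta)$, $\dot\nu=G_2(y,\nu,\delta)$ be a smooth
system with scalar $\nu$. Suppose that $G_2=0$ and $\partial_\nu G_2<0$ at
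$\delta=0$ on a smooth graph $\nu=g_0(y)$ over a closed ball. Then for each
finite $r$ there is a $C^r$ function $g(y,\delta)$ with $g(\cdot,0)=g_0$ whose
graph is locally invariant for small $\delta>0$.

\begin{proposition}\label{prop:reduction}
Assume \eqref{ass:N} for $K=n+2$. Let $a_\ell,r_\ell\in\rr$. Let $\Gamma,\chi$
be smooth functions with bounded first derivatives and $\inf\Gamma'>n/4$. Then
the system
\begin{equation}\label{eq:R}
 \dot y_\ell+\Gamma'(U)\dot U=T_\ell(y):=-a_\ell y_\ell+r_\ell U+\chi(U),
 \qquad U=\sum_{\ell=1}^ny_\ell ,
\end{equation}
is realizable. Up to additive constants and a common positive factor, the
weights are $y_1,\dots,y_n$ and two functions arbitrarily close to fixed
strictly monotone functions of $U$.
\end{proposition}

\begin{proof}
Solved for $\dot y$, system \eqref{eq:R} is
\begin{equation}\label{eq:Rsolved}
 \dot y_\ell=T_\ell-\frac{\Gamma'}{1+n\Gamma'}\sum_jT_j .
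\end{equation}
Moving a linear term into $\chi$, we may assume $\sum r_\ell=0$. By
\eqref{ass:N},
\[
 \kappa:=u_1+\frac{nu_2}{2u_1}-\frac{nu_1}2\ne0 .
\]
Relabel so that $r_\ell/\kappa$ is nondecreasing. For small $\delta>0$ take
$P=P^*+\frac\delta\kappa(0,0,r_1,\dots,r_n)$ and $S=S(P)$.

\emph{Step 1: the coefficients.}
Put $\beta_\ell=nu_1r_\ell/(2\kappa)$, so that $\sum\beta_\ell=0$. By
Lemma~\ref{lem:clusters}(2), the two coefficients $u(S_k-S_\ell)$ and
$u'(S_k-S_\ell)(P_k-P_\ell)$ in \eqref{eq:local} take the following values, up
to $O(\delta^2)$. Inside a cluster they are $-1$ and $0$. Between $\pm$ and
$\ell$ they are $\delta\beta_\ell$ and $1+\delta(\beta_\ell+r_\ell)$.

We restrict \eqref{eq:local} to the invariant hyperplane $y_-+y_++U=0$. Write
$H=h_+(y_+)+h_-(y_-)$ and $e=y_+-y_-$. Then
\begin{align}
 \dot y_\ell&=ny_\ell-U-\delta\beta_\ell(2y_\ell+U)
 -\big(1+\delta(\beta_\ell+r_\ell)\big)\big(2h_\ell(y_\ell)-H\big)
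 +O(\delta^2),\label{eq:yl}\\
 \dot e&=2e-n\big(h_+(y_+)-h_-(y_-)\big)+O(\delta^2).\label{eq:e}
\end{align}
Here and below, $O(\delta^j)$ stands for $\delta^j$ times a smooth function of
all variables, including $\delta$.

\emph{Step 2: the functions $h_k$.}
For the larger cluster choose the linear functions
\[
 h_\ell(y)=\frac{n-2\delta\beta_\ell+\delta a_\ell}
 {2\,(1+\delta(\beta_\ell+r_\ell))}\,y .
\]
Then \eqref{eq:yl} becomes
\begin{equation}\label{eq:yl2}
 \dot y_\ell=\big(1+\delta(\beta_\ell+r_\ell)\big)(H-U)
 +\delta(-a_\ell y_\ell+r_\ell U)+O(\delta^2).
\end{equation}
For the pair, let $E$ be a primitive of $\sqrt{n\Gamma'}$. Then $E'$ is bounded
and $\inf E'>n/2\ge1$. So the maps $Y_\pm(U)=\frac12(-U\pm E(U))$ are
diffeomorphisms of $\rr$. Define $h_\pm$ by
\[
 h_\pm\big(Y_\pm(U)\big)=\frac U2\pm\frac{E(U)}n+\frac\delta2\chi(U),
 \qquad U\in\rr .
\]
At $\delta=0$ their derivatives at $Y_\pm(U)$ are
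\[
 h_+'=\frac{2E'/n+1}{E'-1},\qquad h_-'=\frac{2E'/n-1}{E'+1}.
\]
Both are bounded below by a positive constant. Hence all $h_k'$ are positive
for small $\delta$, and our system is attainable by
Lemma~\ref{lem:clusters}(1). With $\vartheta=(1+2/n)/(E'^2-1)>0$ we have, at
$\delta=0$,
\[
 h_+'+h_-'=\frac4n+2\vartheta,\qquad h_+'-h_-'=2\vartheta E' .
\]

\emph{Step 3: slow and fast variables.}
Define $\nu$ by $y_\pm=Y_\pm(U)\pm\delta\nu/2$, so that $e=E(U)+\delta\nu$.
Taylor expansion and \eqref{eq:e} give
\[
 H-U=\delta\big(\vartheta E'\nu+\chi(U)\big)+O(\delta^2),\qquad
 \dot e=-\delta n\vartheta\nu+O(\delta^2).
\]
Using \eqref{eq:yl2} and $\delta\dot\nu=\dot e-E'\dot U$, we arrive at
\begin{equation}\label{eq:slowfast}
 \dot y_\ell=\delta\big(T_\ell+\vartheta E'\nu+O(\delta)\big),\qquad
 \dot\nu=-n\vartheta(1+E'^2)\,\nu-E'\sum_jT_j+O(\delta).
\end{equation}
The critical manifold is
$\nu=g_0(y):=-E'\sum_jT_j/\big(n\vartheta(1+E'^2)\big)$, and it is attracting.
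Since $E'^2=n\Gamma'$, the slow flow on it is exactly \eqref{eq:Rsolved}.

\emph{Step 4: return to \eqref{eq:W}.}
Fix a closed ball containing $\overline B$ in its interior, and a compact
neighborhood of the graph of $g_0$ over it. Let $\delta_j=2^{-j}$ with $j$
large. By attainability there is a regular problem whose weight dynamics, in
the variables $(y,\nu)$, differs from \eqref{eq:slowfast} at $\delta=\delta_j$
by a field $Z_j$ of $C^j$ norm at most $\e^{-1/\delta_j}$ on this neighborhood.

Add $\sum_j\psi(\delta/\delta_j)Z_j$ to \eqref{eq:slowfast}, where $\psi$ is
smooth, supported in $(\frac34,\frac54)$, and $\psi(1)=1$. The added term is
smooth and vanishes to infinite order at $\delta=0$. So the new family still
has the form \eqref{eq:slowfast}, and at each $\delta=\delta_j$ it is the
weight dynamics of a regular problem.

Fenichel's theorem gives a locally invariant $C^3$ graph $\nu=g(y,\delta)$.
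Replace $\nu$ by $(\nu-g(y,\delta))/\eps'$. For small $\eps'$ and large $j$ we
obtain \eqref{eq:real}, with $c=\delta_j$ and with $\mu$ close to
$n\vartheta(1+E'^2)$. The last assertion follows from
$y_\pm=Y_\pm(U)+O(\delta)$.
\end{proof}

\subsection{Realization of Li\'enard-type equations}
Let $p$ be a real monic polynomial of degree $n\ge2$, let $\phi_0,\phi_1$ be
smooth functions, and write $\partial=\mathrm d/\mathrm dt$. We regard the
\emph{Li\'enard-type equation}
\begin{equation}\tag{L}\label{eq:L}
 p(\partial)U=\phi_0(U)+\partial\big[\phi_1(U)\big]
\end{equation}
as a vector field in the variables $(U,\dot U,\dots,U^{(n-1)})\in\rr^n$. For
$n=2$ these are the smooth Li\'enard equations.

\begin{theorem}\label{thm:lienard}
Let \eqref{ass:U} hold, and let $K\ge4$ satisfy \eqref{ass:N}. Then every
equation \eqref{eq:L} of order $n=K-2$ is realizable by the weight dynamics
\eqref{eq:W} of $K$ swarms.
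\end{theorem}

\begin{proof}
Realizability concerns bounded sets, so we may assume that $\phi_0,\phi_1$ have
compact support. For large $\Lambda$ put
\[
 a_\ell=\Lambda\ell,\qquad \Pi(z)=\prod_{\ell=1}^n(z+a_\ell),\qquad
 \Pi_\ell(z)=\frac{\Pi(z)}{z+a_\ell},\qquad
 \epsilon=\frac{1+n^2}{\Pi'(0)} .
\]
Take $\Gamma(U)=nU-\epsilon\phi_1(U)$ and $\chi=\epsilon\phi_0$. Since
$\epsilon\to0$ as $\Lambda\to\infty$, Proposition~\ref{prop:reduction} applies.
The $\Pi_\ell$ form a basis of the polynomials of degree less than $n$. We can
therefore choose the $r_\ell$ so that
\[
 \Pi(z)+nz\,\Pi'(z)-\sum_\ell r_\ell\Pi_\ell(z)=(1+n^2)\,p(z).
\]
Denote the right-hand side of \eqref{eq:L} by $\mathcal F$. System
\eqref{eq:R} reads
$(\partial+a_\ell)y_\ell=(r_\ell-n\partial)U+\epsilon\mathcal F$. We apply
$\Pi_\ell(\partial)$ and sum over $\ell$. Since $\sum\Pi_\ell=\Pi'$, this gives
\begin{equation}\label{eq:LLambda}
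 p(\partial)U=\frac{\Pi'(\partial)}{\Pi'(0)}\mathcal F
 =\mathcal F+\sum_{j=1}^{n-1}c_j\Lambda^{-j}\partial^j\mathcal F ,
\end{equation}
with constants $c_j$ independent of $\Lambda$. On the right-hand side $U^{(n)}$
occurs only linearly, with coefficient $c_{n-1}\Lambda^{1-n}\phi_1'(U)$. So for
large $\Lambda$, \eqref{eq:LLambda} defines a vector field on $\rr^n$. It
converges to \eqref{eq:L} in $C^\infty_{\rm loc}$ as $\Lambda\to\infty$.

It remains to check that $y\mapsto(U,\dots,U^{(n-1)})$ is a diffeomorphism of
$\rr^n$. The moments $M_j=\sum_\ell(-a_\ell)^jy_\ell$, $0\le j<n$, are linear
coordinates with $M_0=U$. By \eqref{eq:R},
\[
 M_{j+1}=\dot M_j+\sum_\ell(-a_\ell)^j
 \big(\Gamma'(U)\dot U-r_\ell U-\chi(U)\big).
\]
By induction, for $j\ge1$ the moment $M_j$ equals $(1+n\Gamma'(U))\,U^{(j)}$
plus a smooth function of $U,\dots,U^{(j-1)}$. This triangular relation is
globally invertible. Hence \eqref{eq:LLambda} is realizable, and so is its
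limit \eqref{eq:L}.
\end{proof}

\subsection{Examples with limit cycles and chaos}
We first write \eqref{eq:L} in amplitudes and phases. Let $C$ be the companion
matrix of $p$ and let $\mathbf e$ be the last unit vector. In the variables
$\xi=(U,\dots,U^{(n-2)},U^{(n-1)}-\phi_1(U))$, equation \eqref{eq:L} is
$\dot\xi=C\xi+\phi_0(U)\mathbf e+\phi_1(U)C\mathbf e$. For a simple root $z$ of
$p$, the component of $\mathbf e$ along the eigenvector $(1,z,\dots,z^{n-1})$
is $1/p'(z)$. Now take
\begin{equation}\label{eq:p}
 p(z)=(z+1)^M\prod_{j=1}^N(z^2+\omega_j^2),\qquad 0<\omega_1<\dots<\omega_N,
\end{equation}
and replace $\phi_i$ by $\epsilon\phi_i$. Write the component of $\xi$ for the
root $\ii\omega_j$ as $\frac12\varrho_j\e^{\ii\theta_j}$. Let $w\in\rr^M$ be
the component for the root $-1$. Where all $\varrho_j>0$ we get
\begin{equation}\label{eq:modes}
 \dot\varrho_j=2\epsilon\re\frac{\e^{-\ii\theta_j}
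 \big(\phi_0(U)+\ii\omega_j\phi_1(U)\big)}{p'(\ii\omega_j)},\qquad
 \dot\theta_j=\omega_j+O(\epsilon),\qquad \dot w=Dw+O(\epsilon).
\end{equation}
All eigenvalues of $D$ equal $-1$, and $U$ is $\sum_j\varrho_j\cos\theta_j$
plus a linear function of $w$.

\begin{corollary}\label{cor:examples}
Let \eqref{ass:U} and \eqref{ass:N} hold.
\begin{enumerate}
\item If $K\ge4$ and $m\in\mathbb N$, there is a regular problem for which
\eqref{eq:W} has at least $m$ hyperbolic attracting periodic orbits in one
leaf. No weight is constant along any of them.
\item If $K=5$, there is a regular problem for which \eqref{eq:W} has a
suspended hyperbolic horseshoe in a leaf.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Take $N=1$, $\omega_1=1$, $M=K-4$ and $\phi_0+\ii\phi_1=p'(\ii)\phi$, where
$\phi$ is a real odd polynomial. Then
$\dot\varrho=2\epsilon\cos\theta\,\phi(U)$. By the choice of $\phi$, the
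average
$A(\varrho)=\frac1\pi\int_0^{2\pi}\cos\theta\,\phi(\varrho\cos\theta)\dd\theta$
can be any odd polynomial. We give it $m$ positive zeros with $A'<0$. The
return map to $\theta=0$ is
\[
 (\varrho,w)\mapsto\Big(\varrho+2\pi\epsilon\big(A(\varrho)+O(|w|+\epsilon)\big),
 \ \e^{2\pi D}w+O(\epsilon)\Big).
\]
By the implicit function theorem, each of these zeros yields a fixed point for
small $\epsilon$. One multiplier is $1+2\pi\epsilon A'+O(\epsilon^2)$, and the
others are close to $\e^{-2\pi}$. These hyperbolic attracting cycles persist in
\eqref{eq:R} for large $\Lambda$, and then in \eqref{eq:W}.

On a cycle of \eqref{eq:R} the function $U$ is not constant. If some $y_\ell$
were constant, \eqref{eq:R} would give a scalar autonomous first-order equation
for $U$. Such an equation has no nonconstant periodic solution. By the last
assertion of Proposition~\ref{prop:reduction}, no weight is constant.

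(2) The Michelson equation $\dddot U+\dot U=b^2-U^2/2$ is of type \eqref{eq:L}.
Wilczak \cite{Wil} gave a computer-assisted proof that it has a homoclinic
orbit to an equilibrium for certain $b>0$. At the equilibria the eigenvalues
are a real number $z_0\neq0$ and a non-real pair with real part $-z_0/2$.
Shilnikov's theorem \cite[Theorem~6.5.1]{GH}, applied in reversed time if
necessary, therefore gives a suspended hyperbolic horseshoe. It persists under
$C^1$-small perturbations, and Theorem~\ref{thm:lienard} applies.
\end{proof}

\subsection{Approximation of arbitrary dynamics}
Let $Q$ be a $C^1$ vector field on the closed unit ball $\mathbb B\subset\rr^m$
that points strictly inward on the boundary. We say that a system
\emph{$\eps$-simulates} $Q$ if a compact region of its phase space has $C^3$
coordinates $(q,\zeta)\in\mathbb B\times Z$ with the following properties. The
set $Z$ is a product of circles and closed balls. The system points strictly
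inward on every boundary face of the region. Finally,
\[
 \dot q=c\,\big(Q(q)+R(q,\zeta)\big),\qquad c>0,\quad
 \|R\|_{C^1(\mathbb B\times Z)}<\eps .
\]
Solutions that start in the region remain there, and their $q$-component obeys
this equation for all $t\ge0$. The property is invariant under smooth
coordinate changes and under multiplication of the system by a positive
constant. It is open in the $C^1$ topology.

We will encode $q$ in the amplitudes $\varrho_j$ of \eqref{eq:modes}. The next
lemma says that averages of a single function of one variable are flexible
enough for this. For a function $\Phi$ on $\rr$ let
\[
 \Psi_\Phi(\varrho)=\frac1{(2\pi)^N}\int_{[0,2\pi]^N}
 \Phi\Big(\sum_j\varrho_j\cos\theta_j\Big)\dd\theta .
\]

\begin{lemma}\label{lem:bessel}
Let $\varrho^0\in(0,\infty)^N$ have rationally independent entries, and let
$\mathcal B\subset\rr^N$ be a closed ball. Let $\Psi^*$ be a linear combination
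of $|y|^2$ and the monomials $\prod_{j\in I}y_j$, $I\subset\{1,\dots,N\}$. Then
\[
 \lim_{\delta\downarrow0}\ \inf_{\Phi\text{ polynomial}}\
 \big\|\Psi_\Phi(\varrho^0+\delta\,\cdot\,)-\Psi^*\big\|_{C^2(\mathcal B)}=0 .
\]
\end{lemma}

\begin{proof}
The functions $\Psi^*$ for which the limit is zero form a closed subspace of
$C^2(\mathcal B)$ that contains the constants. By polynomial approximation we
may use $\Phi(U)=\cos kU$. This gives $\Psi_\Phi=\prod_jJ_0(k\varrho_j)$, where
$J_0$ is the Bessel function.

Fix $b>0$ and $\varphi\in\rr^N$. By Kronecker's theorem the flow
$k\mapsto k\varrho^0$ on the torus is minimal, so it visits every nonempty open
set with bounded gaps. Hence we can choose $k=k(\delta)$ such that, as
$\delta\to0$,
\[
 k\delta\to b,\qquad k\varrho^0_j-\pi/4\to\varphi_j\pmod{2\pi}
 \quad\text{for all }j.
\]
The expansion $\sqrt{\pi x/2}\,J_0(x)=\cos(x-\pi/4)+O(1/x)$ may be
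differentiated. It gives
\[
 \prod_j\sqrt{\pi k\varrho_j^0/2}\;J_0\big(k(\varrho^0_j+\delta y_j)\big)
 \to\prod_j\cos(by_j+\varphi_j)\quad\text{in }C^2(\mathcal B).
\]
So the subspace contains all these products. As $b\to0$,
\[
 \prod_{j\in I}\frac{\sin by_j}b\prod_{j\notin I}\cos by_j\to\prod_{j\in I}y_j,
 \qquad \frac2{b^2}\Big(1-\prod_j\cos by_j\Big)\to|y|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:universal}
Let \eqref{ass:U} hold, let $Q$ be as above, and let $\eps>0$. There are $K$
and a regular problem such that \eqref{eq:W} on a leaf of $\Delta_K$
$\eps$-simulates $Q$. If $Q$ is a polynomial of degree at most $r\ge1$, one can
take $K\le4m(r+1)+4$, independently of $\eps$.
\end{theorem}

\begin{proof}
By approximation we may assume that $Q$ is a polynomial of degree at most $r$.
Put $N=m(r+1)$. Choose $M\in\{2N+1,2N+2\}$ such that $K=2N+M+2$ satisfies
\eqref{ass:N}. We show that an equation \eqref{eq:L} with $p$ as in
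\eqref{eq:p} $\eps$-simulates $Q$. Theorem~\ref{thm:lienard} and openness then
finish the proof, with $Z$ multiplied by the $\nu$-interval.

\emph{Step 1: the frequencies.}
Let $\omega_j=\tan(\pi n_j/(2M))$, where $n_j=2j-1$ for $j\le m$ and $n_j=2j$
for $j>m$. Then $(1+\ii\omega_j)^M$ is a positive multiple of $\ii^{n_j}$.
Hence
\[
 p'(\ii\omega_j)=2\ii\omega_j(1+\ii\omega_j)^M
 \prod_{k\ne j}(\omega_k^2-\omega_j^2)
\]
is a positive multiple of $-1$ for $j\le m$, and of $-\ii$ for $j>m$.

Let $\phi_i=\Phi_i'$. We average \eqref{eq:modes} over $\theta$ at $w=0$. The
terms containing $\sin\theta_j$ have mean zero, and the mean of
$\cos\theta_j\,\phi_i(U)$ is $\partial_j\Psi_{\Phi_i}$. The averaged system is
therefore $\dot\varrho=\epsilon A(\varrho)$ with
\begin{equation}\label{eq:A}
 A_j=\re\frac2{p'(\ii\omega_j)}\,\partial_j\Psi_{\Phi_0}
 +\re\frac{2\ii\omega_j}{p'(\ii\omega_j)}\,\partial_j\Psi_{\Phi_1}.
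\end{equation}
For our frequencies there are constants $b_j>0$ such that
$A_j=-b_j\partial_j\Psi_{\Phi_0}$ for $j\le m$ and
$A_j=-b_j\partial_j\Psi_{\Phi_1}$ for $j>m$. So the two groups of amplitudes
descend two different potentials.

\emph{Step 2: the potentials.}
Write $y=(q,z)\in\rr^m\times\rr^{mr}$. We think of $z=(z_j)_{j>m}$ as $r$
copies of $q$, where $z_j$ copies $q_{i(j)}$. In every monomial of $Q$, replace
the $s$-th factor by its $s$-th copy. This gives a polynomial map
$\widetilde Q(z)$ that is affine in each variable and satisfies
$\widetilde Q(q,\dots,q)=Q(q)$. Put
\[
 \Psi_0^*=-\sum_{i\le m}\frac{q_i\widetilde Q_i(z)}{b_i},\qquad
 \Psi_1^*=L\Big(\frac{|y|^2}2-\sum_{j>m}z_jq_{i(j)}\Big).
\]
With these potentials in place of $\Psi_{\Phi_0},\Psi_{\Phi_1}$, the averaged
field becomes
\begin{equation}\label{eq:target}
 \dot q=\widetilde Q(z),\qquad \dot z_j=-Lb_j\,(z_j-q_{i(j)}).
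\end{equation}
Use the coordinates $\zeta_j=(z_j-q_{i(j)})/\eps'$ with $|\zeta|\le1$. Then
$\dot q=Q(q)+O(\eps')$ in $C^1$, and $\dot\zeta_j=-Lb_j\zeta_j+O(1/\eps')$,
with bounds independent of $L$. So \eqref{eq:target} $\eps$-simulates $Q$ if
$\eps'$ is small and $L$ is then taken large.

Lemma~\ref{lem:bessel} applies to $\Psi_0^*$ and $\Psi_1^*$. It provides a
small $\delta>0$ and polynomials $\Phi_0,\Phi_1$ such that $\delta^2A$, written
in the coordinates $\varrho=\varrho^0+\delta y$, is as $C^1$-close to
\eqref{eq:target} as we wish. Hence $A$ $\eps$-simulates $Q$ on a compact
subset of $(0,\infty)^N$. We now fix $\Phi_0$ and $\Phi_1$. The field
\eqref{eq:A} depends continuously on $\omega$. So we can perturb the $\omega_j$
to be rationally independent and keep this property.

\emph{Step 3: averaging.}
Write the first equation of \eqref{eq:modes} as
$\dot\varrho=\epsilon a(\varrho,\theta,w)$. The function $a(\varrho,\theta,0)$
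is a trigonometric polynomial in $\theta$ with mean $A(\varrho)$. Since
$\omega$ is nonresonant, there is a smooth periodic $\Xi$ with
$\omega\cdot\partial_\theta\Xi=a(\varrho,\theta,0)-A(\varrho)$. Put
$\hat\varrho=\varrho-\epsilon\,\Xi(\varrho,\theta)$ and
$w=\sqrt\epsilon\,\hat w$. Then
\[
 \dot{\hat\varrho}=\epsilon\big(A(\hat\varrho)+O(\sqrt\epsilon)\big),\qquad
 \dot{\hat w}=D\hat w+O(\sqrt\epsilon),
\]
with error bounds in $C^1$ on compact sets. Choose an ellipsoid on whose
boundary $D\hat w$ points strictly inward. For small $\epsilon$, equation
\eqref{eq:L} then $\eps$-simulates $Q$, with $Z$ multiplied by the torus of
phases and by this ellipsoid.
\end{proof}

For example, the Lorenz system is quadratic and has a trapping ball. So at most
$40$ swarms simulate it to any accuracy.

\begin{remark}
The conclusions of Corollary~\ref{cor:examples} and
Theorem~\ref{thm:universal} are stable under $C^1$-small perturbations of
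\eqref{eq:W}. They therefore persist on nearby leaves, and for all regular
problems that are $C^2$-close to $f$ on a large compact interval. In
particular, an open set of problems has an open set of initial weights in
$\Delta_K$ whose solutions approach periodic orbits. These solutions stay
ordered and away from $0$ and $1$, as Proposition~\ref{prop:NN} requires.
\end{remark}

\section{MSCBO with finite $\alpha$}\label{sec:finite}

For finite $\alpha$, the collapse of the swarms might be expected to stop the
oscillation. We show that the oscillation prevents the collapse instead. As in
\cite{FKR}, we combine a quantitative Laplace principle with a lower bound for
the mass near the minimizer. Our bound must be uniform in time, although the
noise vanishes at the weighted mean. This is possible because an oscillating
weighted mean lets particles pass to both of its sides.

\begin{lemma}\label{lem:mass}
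Let $\sigma,C,T_0,c,\eta>0$. Let $\rho_0$ have finite second moment, and let
$I\subset\operatorname{supp}\rho_0$ be a compact interval. There are
$C_1=C_1(\sigma,C,\rho_0)$ and $p_0>0$, both independent of $t$, $v$ and $x_*$,
with the following property.

Let $v\colon[0,t]\to[-C,C]$ be continuous and let $|x_*|\le C$. Suppose that in
each subinterval of length $T_0$, both $\{v\ge x_*+c\}$ and $\{v\le x_*-c\}$
have measure at least $c$. Then the solution of
$\mathrm dX=-(X-v)\dd s+\sigma(X-v)\dd B$ with initial law $\rho_0$ satisfies
\[
 \EE|X_t|\le C_1,\qquad \PP(|X_t-y|<2\eta)\ge p_0\quad\text{for all }y\in I .
\]
\end{lemma}

\begin{proof}
The generator maps $\sqrt{1+x^2}$ to a function bounded above by
$C'-\sqrt{1+x^2}$, where $C'$ depends only on $\sigma$ and $C$. This gives the
first bound, at all times up to $t$. Put $T=2T_0+1$.

\emph{Step 1: following a path.}
Let $\gamma$ be a Lipschitz path on a time interval of length at most $T$.
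Assume $|\gamma|\le C_2$ and $\dot\gamma=\beta\,(\gamma-v)$ with a
deterministic function $|\beta|\le C_2$. Suppose that $Z=X-\gamma$ starts at a
point with $|Z|\le\eta':=\eta\,\e^{-C_2T}/2$. We claim that $|Z|<\eta$
throughout, with probability at least $p_1=p_1(\sigma,C,C_2,T,\eta)>0$.

We have
$\mathrm dZ=\beta Z\dd s+(X-v)\big(\sigma\dd B-(1+\beta)\dd s\big)$. Stop the
process when $|Z|=\eta$. Until then, $1+\beta-L(X-v)Z$ is bounded for each
fixed $L>0$. By Girsanov's theorem there is a measure $\widetilde\PP$ under
which, until the stopping time,
\[
 \mathrm dZ=\beta Z\dd s-L(X-v)^2Z\dd s+\sigma(X-v)\dd\widetilde B .
\]
The second moment of $\mathrm d\widetilde\PP/\mathrm d\PP$ is bounded in terms
of $L$ and the constants above. Under $\widetilde\PP$, the drift of $Z^4$ is
\[
 4\beta Z^4+(X-v)^2(6\sigma^2Z^2-4LZ^4)\le4C_2Z^4+C_3/L .
\]
By Gronwall's inequality, the stopped process satisfies
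$\widetilde\EE Z^4\le\eta^4/16+\e^{4C_2T}C_3T/L$. This is at most $\eta^4/2$
for large $L$. So the process is not stopped with $\widetilde\PP$-probability
at least $1/2$. The Cauchy--Schwarz inequality gives the claim.

\emph{Step 2: choosing the path.}
If $t\le T$, take $\gamma\equiv y$. This suffices because
$\inf_{y\in I}\rho_0([y-\eta',y+\eta'])>0$.

If $t>T$, then $|X_{t-T}|\le2C_1$ with probability at least $1/2$. Condition on
such a value $x$, and fix $C_4>C+\max_{y\in I}|y|+\eta$. By symmetry, assume
that $v\le y$ during at least half of $[t-1,t]$. Starting from $x$, we move
$\gamma$ in three stages.
\begin{itemize}
\item During the first $T_0$ units of time, move monotonically to $x_*$. If
$x\le x_*$, move only while $v\ge x_*+c$. Otherwise move only while
$v\le x_*-c$.
\item During the next $T_0$ units, move up to $C_4$, only while $v\le x_*-c$.
\item During $[t-1,t]$, move down to $y+\eta$, only while $v\le y$.
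\end{itemize}
Each stage has time at least $\min(c,1/2)$ available, so the speed can be
bounded by a constant. Whenever $\gamma$ moves, $|\gamma-v|\ge\min(c,\eta)$.
Hence Step~1 applies with a constant $C_2$ independent of $x,y,t,v,x_*$. It
gives $\PP(|X_t-y|<2\eta)\ge p_1/2$.
\end{proof}

\begin{theorem}\label{thm:finite}
Let \eqref{ass:U} hold. Let $f$ be a regular problem for which \eqref{eq:W} has
a hyperbolic attracting periodic orbit in a leaf, along which no weight is
constant; such problems are given by Corollary~\ref{cor:examples}(1). Let
$\sigma,\tau>0$. Let $\rho_0$ have finite second moment, and let its support
contain the efficient set.

Then there are a neighborhood $\mathcal O\subset\Delta_K$ of the orbit and
constants $\alpha_0,c_0>0$ such that the following holds for all
$\lambda(0)\in\mathcal O$ and $\alpha_0\le\alpha<\infty$. System \eqref{eq:MF}
has a unique global solution with continuous weighted means. None of the
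$\lambda_k(t)$ or $v^k_t$ converges, and
\[
 \operatorname{Var}(X_t^k)\ge c_0\qquad\text{for all }t\ge0,\ k=1,\dots,K .
\]
\end{theorem}

\begin{proof}
\emph{Local solutions.}
The functions $\e^{-\alpha f_\lambda(x)}$ and $x\,\e^{-\alpha f_\lambda(x)}$
are bounded and Lipschitz on $\rr\times[0,1]$. For prescribed $v$ and $v'$, the
solutions of the linear equation in \eqref{eq:SDE} satisfy
$\EE|X_t-X_t'|^2\le C\int_0^t|v-v'|^2\dd s$ on bounded time intervals. A
contraction argument in $v$ therefore gives a unique local solution. It can be
continued as long as $v$ is bounded and $\lambda$ stays in a compact subset of
$\Delta_K$.

\emph{Stability of the oscillation.}
Let $\lambda^*$ be the periodic solution of $\tau\dot\lambda=W(\lambda)$, with
period $T_0$. The function $\bar x$ is strictly monotone. So there are $c>0$
and points $x_*^k$ such that, in each period, $\bar x(\lambda_k^*)$ spends time
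at least $c$ above $x_*^k+3c$ and time at least $c$ below $x_*^k-3c$.

The orbit is exponentially attracting in its leaf. By Gronwall's inequality,
for each $\eps_1>0$ there are a neighborhood $\mathcal O$ and $\eps_2>0$ with
the following property. Every curve with constant sum that starts in
$\mathcal O$ and satisfies $|\tau\dot\lambda-W(\lambda)|\le\eps_2$ is
$\eps_1$-close to a time shift of $\lambda^*$ on each interval of length at
most $T_0$. A small offset from the leaf of the orbit is constant in time and
can be counted as part of the perturbation.

We can therefore fix $\mathcal O$ and $\eps\in(0,c)$ such that, as long as
\begin{equation}\label{eq:boot}
 |v^k_s-\bar x(\lambda_k(s))|\le\eps\qquad\text{for all }k,
\end{equation}
the weights stay in a compact subset of $\Delta_K$, and each $v^k$ satisfies
the hypothesis of Lemma~\ref{lem:mass} with $x_*=x_*^k$. We let $I$ be the
efficient set.

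\emph{Closing the estimate.}
Write $\xi=\bar x(\lambda)$. Regularity gives $c_1,c_2>0$ with
$c_1(x-\xi)^2\le f_\lambda(x)-f_\lambda(\xi)\le c_2(x-\xi)^2$ for all
$x,\lambda$. Choose $\eta$ with $64c_2\eta^2<c_1\eps^2$. Suppose that $t=0$ or
that \eqref{eq:boot} holds on $[0,t]$. Split the weighted mean at distance
$\eps/4$ from $\bar x(\lambda_k(t))$, and bound its denominator by
Lemma~\ref{lem:mass}. This yields
\[
 |v^k_t-\bar x(\lambda_k(t))|\le\frac\eps4+
 \frac{C_1+\max_{y\in I}|y|}{p_0}\,
 \exp\Big(-\alpha\Big(\frac{c_1\eps^2}{16}-4c_2\eta^2\Big)\Big).
\]
The constants do not depend on $t$ or $\alpha$. So the right-hand side is at
most $\eps/2$ for all $\alpha\ge\alpha_0$. By continuity, \eqref{eq:boot} holds
for all times, and the solution is global.

Consequently, $v^k$ lies above $x_*^k+c$ and below $x_*^k-c$ at some times in
every interval of length $T_0$. By \eqref{eq:boot} and $\eps<c$, neither $v^k$
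nor $\lambda_k$ converges. Finally, apply Lemma~\ref{lem:mass} at the two
endpoints of $I$, with $\eta$ equal to one eighth of the length of $I$. This
gives the lower bound for the variance.
\end{proof}

\begin{remark}
By \eqref{eq:boot}, every swarm tracks the solution of its own subproblem at
all times. The accuracy $\eps$ can be made arbitrarily small by increasing
$\alpha_0$. Since $\tau>0$ is arbitrary, the separation of time scales assumed
in \cite[(A11)]{KST} does not restore consensus.
\end{remark}

\section{Conclusion and outlook}

For regular biobjective problems, it is the restriction to direct neighbors
that makes the weights of MSCBO settle. With it, solutions that stay in a
compact subset of $\Delta_K$ converge, and no symmetry condition is needed.
Without it, no smooth attractive-repulsive force with a simple zero guarantees
convergence for all problems and all $K$. The weights can then approximate any
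inward-pointing flow on a ball, up to fast rotations, and mean-field swarms can
fail to reach consensus for all large $\alpha$.

Our examples have limitations. The swarms form two tight clusters, and the
oscillations are small compared with $d_*$. Attraction is essential to the
construction, so it says nothing about the purely repulsive forces used in the
numerical tests of \cite{KST}. Theorem~\ref{thm:finite} concerns the mean-field
system, not finite swarms. For $K=2$ the leaves are one-dimensional and carry
no cycles, while $K=4$ suffices for cycles whenever $u''(d_*)\ne0$. We leave
the case $K=3$ open, as well as the question whether the fast rotations in
Theorem~\ref{thm:universal} can be avoided.

\begin{thebibliography}{NPQT23}

\bibitem[AD26]{AD} R.~Athanasiades and A.~B. Duncan.
Two-time-scale weight adaptation and evolutionary genome search for Pareto
front coverage. arXiv:2612.26415, 2026.

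\bibitem[BHP22]{BHP} G.~Borghi, M.~Herty, and L.~Pareschi.
An adaptive consensus based method for multi-objective optimization with
uniform Pareto front approximation. arXiv:2208.01362, 2022.

\bibitem[Bor22]{Bor} G.~Borghi.
Repulsion dynamics for uniform Pareto front approximation in multi-objective
optimization problems. arXiv:2211.03378, 2022.

\bibitem[CJLZ21]{CJLZ} J.~A. Carrillo, S.~Jin, L.~Li, and Y.~Zhu.
A consensus-based global optimization method for high dimensional machine
learning problems. \emph{ESAIM Control Optim. Calc. Var.} 27, 2021.

\bibitem[DD97]{DD} I.~Das and J.~E. Dennis.
A closer look at drawbacks of minimizing weighted sums of objectives for Pareto
set generation in multicriteria optimization problems.
\emph{Struct. Optim.} 14, 1997.

\bibitem[Ehr05]{Ehr} M.~Ehrgott. \emph{Multicriteria Optimization}.
Springer, 2005.

\bibitem[Fen79]{Fen} N.~Fenichel.
Geometric singular perturbation theory for ordinary differential equations.
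\emph{J. Differential Equations} 31, 1979.

\bibitem[FKR24]{FKR} M.~Fornasier, T.~Klock, and K.~Riedl.
Consensus-based optimization methods converge globally.
\emph{SIAM J. Optim.} 34, 2024.

\bibitem[GH83]{GH} J.~Guckenheimer and P.~Holmes.
\emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector
Fields}. Springer, 1983.

\bibitem[Jon95]{Jon} C.~K. R.~T. Jones.
Geometric singular perturbation theory. In \emph{Dynamical Systems}, Lecture
Notes in Math. 1609. Springer, 1995.

\bibitem[KST22]{KST} K.~Klamroth, M.~Stiglmayr, and C.~Totzeck.
Consensus-based optimization for multi-objective problems: a multi-swarm
approach. arXiv:2211.15737, 2022.

\bibitem[Mie99]{Mie} K.~Miettinen.
\emph{Nonlinear Multiobjective Optimization}. Kluwer, 1999.

\bibitem[NPQT23]{NPQT} E.~Nijholt, T.~Pereira, F.~C. Queiroz, and D.~Turaev.
Chaotic behavior in diffusively coupled systems.
\emph{Comm. Math. Phys.} 401, 2023.

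\bibitem[Pol95]{Pol} P.~Pol\'a\v cik.
High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations.
\emph{J. Differential Equations} 119, 1995.

\bibitem[PTTM17]{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
A consensus-based model for global optimization and its mean-field limit.
\emph{Math. Models Methods Appl. Sci.} 27, 2017.

\bibitem[Sma76]{Sma} S.~Smale.
On the differential equations of species in competition.
\emph{J. Math. Biol.} 3, 1976.

\bibitem[Vak00]{Vak} S.~A. Vakulenko.
Dissipative systems generating any structurally stable chaos.
\emph{Adv. Differential Equations} 5, 2000.

\bibitem[Wil06]{Wil} D.~Wilczak.
The existence of Shilnikov homoclinic orbits in the Michelson system: a
computer assisted proof. \emph{Found. Comput. Math.} 6, 2006.

\end{thebibliography}

\end{document}
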